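\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,a4wide,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{assa}{Assumption A}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Finite Length of the ADMM]{The Alternating Direction Method of Multipliers Has Finite Length for Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) for minimizing $J(u)+G(v)$ subject to $Ku+v=Y\in\R^N$. Frick, Marnitz and Munk used this method to compute statistical multiresolution estimators and proved that its residuals are square summable. We show that for arbitrary closed convex $J$ and $G$, and for Lebesgue almost every $Y$ that admits a saddle point, the residuals themselves are summable. The trajectory $(Ku_k,v_k,p_k)$ therefore has finite length, and the residual and the objective error of the last iterate are $o(1/k)$ instead of $o(1/\sqrt k)$. No smoothness, error bound or semialgebraic structure is assumed, and the algorithm is unchanged. For Lipschitz problems with a bounded constraint set, all moments of the length of order less than one are bounded uniformly. Examples show that summability cannot be improved and that the null set cannot be removed.
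\end{abstract}

\maketitle

\section{Introduction}

Many reconstruction tasks in signal and image processing start from an observation
\begin{equation}\label{model}
Y=Ku^0+\varepsilon\in H=\R^N,
\end{equation}
where $u^0$ is an unknown element of a Hilbert space $U$, the operator $K:U\to H$ is linear and $\varepsilon$ is noise. Estimators of $u^0$ are often defined by a convex program in which $Y$ is the right-hand side of a linear constraint, and they are computed iteratively. The analysis of the iteration usually treats $Y$ as arbitrary. If the noise has a density, however, a Lebesgue null set of data is almost surely avoided. We determine what the \emph{alternating direction method of multipliers} (ADMM) gains from this fact.

\subsection{Statistical Multiresolution Estimation}\label{intro:smre}

Frick, Marnitz and Munk \cite{FMM} define a \emph{statistical multiresolution estimator} (SMRE) as a solution of
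\begin{equation}\label{smre}
\inf_{u\in U}J(u)\quad\text{s.t.}\quad T(Y-Ku)\le q.
\end{equation}
Here $J$ is a convex regularization functional and $T$ is a maximum of local statistics of the residual, such that $\mathcal C=\set{v:T(v)\le q}$ is closed and convex. With $G$ the indicator function of $\mathcal C$, the problem takes the form
\begin{equation}\label{problem}
\inf_{u\in U,\,v\in H}J(u)+G(v)\quad\text{s.t.}\quad Ku+v=Y.
\end{equation}
Their main result \cite[Thm.~2.2]{FMM} assumes a Slater condition and a coercivity condition. It states that the ADMM iterates $(u_k,v_k)$ are bounded, that their weak cluster points solve \eqref{problem}, and that
\begin{equation}\label{squares}
\sum_{k\ge1}\Big(\norm{Ku_k+v_k-Y}^2+\norm{K(u_k-u_{k-1})}^2\Big)<\infty .
\end{equation}
We prove that for almost every $Y$ the squares can be dropped:
\begin{equation}\label{nosquares}
\sum_{k\ge1}\Big(\norm{Ku_k+v_k-Y}+\norm{K(u_k-u_{k-1})}\Big)<\infty .
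\end{equation}
This holds for all closed convex $J$ and $G$ and every step size, provided a saddle point exists. The bound on the number of steps needed to reach a tolerance $\tau$ improves from $o(\tau^{-2})$ to $o(\tau^{-1})$. The result is optimal in two respects. Every nonincreasing summable sequence of positive numbers occurs as $\norm{K(u_k-u_{k-1})}$ on an open set of data. For exceptional data, the exponent $2$ in \eqref{squares} cannot be lowered, even when $N=2$.

\subsection{Analytical Challenges and Related Work}

\subsubsection{Rates of convergence}
Convergence of the ADMM and its relation to Douglas--Rachford splitting are classical \cite{FG,EB}. He and Yuan \cite{HY} obtained the rate $O(k^{-1/2})$ for the residual of the last iterate from its monotonicity. Davis and Yin \cite{DY1} proved the rate $o(k^{-1/2})$ for the residual and the objective error, and showed that the exponent is sharp in infinite dimension. Chen, Sun, Yuan, Zhang and Zhao \cite{CSYZZ} recently gave lower bounds of order $k^{-1/2}$ in fixed dimension, for problems that depend on the horizon $k$.

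Faster rates are known under additional structure. If one term is smooth and the step size is restricted, the objective error is $o(1/k)$ \cite{DY2,LH}. Local linear convergence has been shown under piecewise linear-quadratic structure, with an application to SMREs \cite{ACL}, and under partial smoothness and nondegeneracy \cite{LFP}. The use of generic perturbations goes back to Rockafellar's analysis of the proximal point algorithm \cite{Roc}, where Mignot's differentiability theorem \cite{Mig} gives linear convergence for almost all perturbations of the \emph{entire} optimality system. For \eqref{problem} this would require adding a random linear term to the objective, which changes the estimator. Randomness of $Y$ alone does not give linear convergence, as Theorem~\ref{thm:sharp}\,i) shows.

\subsubsection{Length of trajectories}
Bounded gradient curves and proximal sequences of a convex function on $\R^N$ have finite length. The reason is that they are \emph{self-contracted}: the distance to any later point is nonincreasing. The underlying mean width argument is due to Manselli and Pucci \cite{MP} and was developed in \cite{DDDL,DDD}. B\"ohm and Daniilidis \cite{BD} applied this theory to proximal gradient methods. The ADMM is not covered by it, because its primal and dual variables can revolve around a saddle point in a slowly contracting spiral \cite{BBNPW}. We are not aware of an earlier finite length theorem for the ADMM with general convex functions.

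Our proof has three steps. First, for almost every $Y$ the optimal value has a quadratic upper bound as a function of the data. This confines the multiplier at step $k$ to a ball of radius $O(k^{-1/2})$ and bounds the length of each block $2^i\le k\le2^{i+1}$ by a constant. The difficulty is to sum over the blocks. Second, the trajectory sampled twice per block is self-contracted up to summable errors, so this coarse trajectory has finite length. It does not see small spirals, which may carry most of the true length. Third, we bound the radius of a spiral at $Y$ in terms of the coarse trajectories at $Y$ and at a fixed proportion of nearby data, and we integrate over $Y$ by a covering argument.

\subsection{Organization of the Paper}
Section~\ref{sec:method} describes the algorithm and states the results. Section~\ref{sec:appl} applies them to SMREs, and Section~\ref{sec:outlook} lists open questions. The theorems are proved in Appendix~\ref{app}.

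\section{Computational Methodology}\label{sec:method}

\subsection{Basic Assumptions and Notation}
We equip $H=\R^N$ with the Euclidean inner product. The open ball with center $y$ and radius $t$ is $B(y,t)$, and $|E|$ is the Lebesgue measure of $E$. For a convex function $F$ we write $\dom F$, $\partial F$ and $F^*$ for its domain, subdifferential and conjugate, and $\prox_F(y)$ for the minimizer of $F+\frac12\norm{\cdot-y}^2$. The following is assumed throughout.

\begin{assa}
The space $U$ is a real Hilbert space, $K:U\to H$ is linear and bounded, and $\lambda>0$. The functions $J:U\to(-\infty,\infty]$ and $G:H\to(-\infty,\infty]$ are proper, convex and lower semicontinuous. For each $y\in H$, the function $u\mapsto\frac12\norm{Ku-y}^2+\lambda J(u)$ has a minimizer.
\end{assa}

The last condition only ensures that the algorithm can be carried out. A \emph{saddle point} for the data $Y$ is a triple $(\hat u,\hat v,\hat p)$ with
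\[
K\hat u+\hat v=Y,\qquad K^*\hat p\in\partial J(\hat u),\qquad \hat p\in\partial G(\hat v).
\]
In that case $(\hat u,\hat v)$ solves \eqref{problem}.

\subsection{Alternating Direction Method of Multipliers}
As in \cite[Algorithm~1]{FMM}, start from $u_0=0$, $p_0=0$ and compute for $k\ge1$
\begin{equation}\label{admm}
\begin{aligned}
v_k&=\argmin_{v\in H}\ \tfrac12\norm{v-(Y+\lambda p_{k-1}-Ku_{k-1})}^2+\lambda G(v),\\
u_k&\in\argmin_{u\in U}\ \tfrac12\norm{Ku-(Y+\lambda p_{k-1}-v_k)}^2+\lambda J(u),\\
p_k&=p_{k-1}-(Ku_k+v_k-Y)/\lambda .
\end{aligned}
\end{equation}
By strict convexity of the squared norm, $(Ku_k,v_k,p_k)$ does not depend on the choice of the minimizers. The residual and the stopping index are
\[
r_k=\max\big(\norm{Ku_k+v_k-Y},\norm{K(u_k-u_{k-1})}\big),\qquad k[\tau]=\min\set{k\ge1:r_k\le\tau}.
\]

\begin{thm}\label{thm:main}
There is a Lebesgue null set $\mathcal N\subset H$, depending only on $J$, $G$, $K$ and $\lambda$, with the following property. If $Y\notin\mathcal N$ admits a saddle point $(\hat u,\hat v,\hat p)$, then every sequence generated by \eqref{admm} satisfies $\sum_k r_k<\infty$, that is, \eqref{nosquares} holds. Moreover:
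\begin{enumerate}[i)]
\item The trajectory has finite length:
\[
\sum_{k\ge1}\big(\norm{Ku_{k+1}-Ku_k}+\norm{v_{k+1}-v_k}+\norm{p_{k+1}-p_k}\big)<\infty.
\]
\item $r_k=o(1/k)$, and $k[\tau]=o(1/\tau)$ as $\tau\to0$.
\item The errors $|J(u_k)+G(v_k)-J(\hat u)-G(\hat v)|$ are summable and $o(1/k)$. Every weak cluster point of $(u_k,v_k)$ solves \eqref{problem}.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}[i)]
\item If $K$ is injective, then $\set{u_k}$ itself has finite length. In general $u_k$ is an arbitrary element of a set of minimizers and need not converge.
\item Any starting point $(u_0,p_0)$ that does not depend on $Y$ is allowed. To see this, replace $J$, $G$ and $Y$ by $J(u_0+\cdot)-\inner{p_0}{K\,\cdot}$, $G-\inner{p_0}{\cdot}$ and $Y-Ku_0$.
\end{enumerate}
\end{rem}

The next result is a quantitative version. Its constant does not depend on $J$, $G$ or $K$.

\begin{thm}\label{thm:moments}
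Suppose that $\dom G$ has diameter at most $D$. Let $M>0$ be such that $\norm p\le M$ whenever $K^*p\in\partial J(u)$ for some $u$, and put $R=D+2\lambda M$. Then for every $0<\alpha<1$ and every ball $B\subset H$ of radius $R$,
\[
\frac1{|B|}\int_B\Big(\sum_{k\ge2}r_k(Y)\Big)^{\alpha}\,dY\le C(N,\alpha)\,R^\alpha .
\]
\end{thm}

\subsection{Sharpness}
All examples in the next theorem have $U=H$, $K=\mathrm{Id}$, $\lambda=1$, a convex Lipschitz function $J$, and the indicator function $G$ of a cube $[-q,q]^N$. They are SMRE problems with $T=\norm{\cdot}_\infty$ and satisfy the hypotheses of \cite{FMM}, which are recalled in Section~\ref{sec:appl}.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[i)]
\item For every nonincreasing summable sequence $c_k>0$ there is an example with $N=1$ such that $|u_k-u_{k-1}|=c_k$ for all $k\ge1$ and all $Y\in[-1,1]$.
\item For every sequence $c_k>0$ with $c_k\to0$ there are an example with $N=2$ and a datum $Y$ such that $r_k>c_k/\sqrt k$ for infinitely many $k$. In particular, it can happen that $\sum_kr_k^s=\infty$ for all $0<s<2$.
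\item For $N=2$ and any $\alpha>1$, no bound as in Theorem~\ref{thm:moments} holds.
\end{enumerate}
\end{thm}

\section{Applications}\label{sec:appl}

Consider \eqref{smre} with $J:U\to\R$ convex and lower semicontinuous, $T$ continuous and $\mathcal C$ convex. Written for the residual $y-Ku$, the hypotheses of \cite{FMM} are that for every $y\in H$
\begin{equation}\label{fmm}
\inf_{u}T(y-Ku)<q\quad\text{and}\quad u\mapsto T(y-Ku)+J(u)\ \text{has bounded sublevel sets.}
\end{equation}
They imply that every $Y$ admits a saddle point \cite[Thm.~2.1]{FMM}.

\begin{cor}\label{cor}
Assume \eqref{fmm}, and let the noise in \eqref{model} have a Lebesgue density. Then all conclusions of Theorem~\ref{thm:main} hold with probability one, for every $u^0$ and every $\lambda>0$.
\end{cor}

\begin{proof}
Only the existence of minimizers in Assumption~A needs to be checked. A saddle point gives $J\ge\inner{\hat p}{K\,\cdot}-c$ for some $c$. Along a minimizing sequence, $Ku$ is therefore bounded and $J(u)$ is bounded above. The sequence is bounded by \eqref{fmm}, and a weak cluster point is a minimizer.
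\end{proof}

\subsection{Regression and Deconvolution}
Corollary~\ref{cor} applies to the regression problem in \cite[Sec.~3.1]{FMM} and to deconvolution with additive Gaussian noise under \eqref{fmm}. The threshold $q$ and the step size $\lambda$ may be chosen from the data, as long as they range over a countable set, since a countable union of null sets is null. The lagged standardization for Poisson data in \cite[Sec.~3.3]{FMM} changes $\mathcal C$ in every step and is not covered.

\subsection{Image Denoising}
In \cite[Sec.~3.2]{FMM}, $K$ is the identity, $N$ is the number of pixels and $J$ is a smoothed total variation. This functional is Lipschitz with constant $M=\sqrt{8N}$ for every value of the smoothing parameter, including zero. The set $\mathcal C$ is bounded, because the constraints include all single pixels. Hence Theorem~\ref{thm:moments} applies. For Gaussian white noise of variance $\sigma^2$, divide $H$ into cubes of diameter $R$ and bound the density on each cube by its maximum. This gives
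\[
\mathbf E\Big[\Big(\sum_{k\ge2}r_k\Big)^\alpha\Big]\le C'(N,\alpha)\,R^\alpha(1+R/\sigma)^N,\qquad0<\alpha<1,
\]
uniformly in the true image and in the smoothing parameter.

\section{Conclusion and Outlook}\label{sec:outlook}

Square summability of the ADMM residuals holds for all data that admit a saddle point, and summability holds for almost all of them. Neither exponent can be lowered. In particular, worst-case behavior of order $k^{-1/2}$ does not persist asymptotically when the noise has a density.

Three questions remain. We do not know whether Theorem~\ref{thm:moments} holds for $\alpha=1$, that is, whether the expected length is finite. Our constants grow at least exponentially in $N$, so they do not predict iteration counts for large images. Finally, we assume that the subproblems are solved exactly, as in the statement of \cite[Thm.~2.2]{FMM}. The appendix of that paper also treats inexact steps, and we have not determined which accuracy preserves \eqref{nosquares}.

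\appendix
\section{Proofs}\label{app}

\subsection{Basic Relations and Reduction}
Replacing $(J,G,p_k)$ by $(\lambda J,\lambda G,\lambda p_k)$, and $M$ by $\lambda M$, we assume $\lambda=1$. With $x_k=Ku_k$, the iteration \eqref{admm} is equivalent to
\begin{equation}\label{opt}
p_{k-1}-(x_{k-1}+v_k-Y)\in\partial G(v_k),\quad p_k=p_{k-1}-(x_k+v_k-Y),\quad K^*p_k\in\partial J(u_k).
\end{equation}
For $k\ge1$ put
\[
z_k=v_k-p_{k-1}=Y-x_k-p_k,\qquad d_k=z_{k+1}-z_k=x_k+v_{k+1}-Y,\qquad\delta_k=\norm{d_k}.
\]
Then $(u,v,p,d)=(u_k,v_{k+1},p_k,d_k)$ solves
\begin{equation}\label{system}
K^*p\in\partial J(u),\qquad p-d\in\partial G(v),\qquad Ku+v=Y+d,
\end{equation}
and saddle points are the solutions with $d=0$. Let $(u',v',p',d')$ solve \eqref{system} for data $Y'$. Adding the monotonicity inequalities for $\partial J$ and $\partial G$ gives
\begin{equation}\label{mono}
\inner{d-d'}{(v-p)-(v'-p')}\le\inner{p-p'}{Y-Y'}.
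\end{equation}
From now on, a prime marks a quantity that belongs to the data $Y'$. We often use
\begin{equation}\label{elem}
\norm{y+d}^2-\norm y^2\le2\inner d{y+d}.
\end{equation}
The first lemma collects standard consequences of monotonicity; see \cite{EB,HY}.

\begin{lem}\label{lem:basic}
\begin{enumerate}[i)]
\item For $k\ge1$ we have $r_{k+1}\le\delta_k\le2r_{k+1}$ and $\delta_{k+1}^2+\norm{d_{k+1}-d_k}^2\le\delta_k^2$.
\item If $Y$ admits a saddle point, then $(x_k,v_k,p_k)$ is bounded.
\item For $n\ge1$ we have $\norm{z_n-z_n'}^2\le\norm{Y-Y'}^2+2\norm{Y-Y'}\sum_{k=1}^{n-1}\norm{p_k-p_k'}$.
\end{enumerate}
\end{lem}

\begin{proof}
i) We have $-d_k=(x_{k+1}-x_k)+(p_{k+1}-p_k)$. The two summands have a nonnegative inner product, and the larger of their norms is $r_{k+1}$. This gives the first claim. For the indices $k+1$ and $k$, \eqref{mono} reads $\inner{d_{k+1}-d_k}{d_{k+1}}\le0$, which is the second.

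ii) Put $\hat z=\hat v-\hat p$. By \eqref{mono} and \eqref{elem}, $\norm{z_k-\hat z}$ is nonincreasing. Moreover $\hat z-z_k=(x_k-K\hat u)+(p_k-\hat p)$, and these summands again have a nonnegative inner product. So $x_k$, $p_k$ and $v_k=z_k+p_{k-1}$ are bounded.

iii) Since $z_1=\prox_G(Y)$, we have $\norm{z_1-z_1'}\le\norm{Y-Y'}$. Now combine \eqref{mono} with \eqref{elem} and sum over $k$.
\end{proof}

Call a problem \emph{normalized} if $U=H$, $K=\mathrm{Id}$, $\lambda=1$, the function $J=f$ is finite and $M$-Lipschitz, $\dom G$ has diameter at most $D$, and $D+2M\le1$. The core of the paper is the following statement.

\begin{prop}\label{prop}
For a normalized problem, $0<\alpha<1$ and $Y_0\in H$,
\[
\int_{B(Y_0,1)}\Big(\sum_{k\ge1}\delta_k(Y)\Big)^\alpha dY\le C(N,\alpha).
\]
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:moments}, given Proposition~\ref{prop}]
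Let $M>0$ be so large that $J^*(K^*p)<\infty$ for some $p$ with $\norm p\le M$. Such an $M$ exists by \eqref{opt}. Define
\[
f_M(x)=\sup_{\norm p\le M}\big(\inner px-J^*(K^*p)\big).
\]
The Fenchel--Young inequality gives $f_M(x)\le J(u)+M\norm{x-Ku}$ for all $u$. So $f_M$ is finite, convex and $M$-Lipschitz. If $K^*p\in\partial J(u)$ and $\norm p\le M$, then $\inner p{Ku}-J^*(K^*p)=J(u)$. Hence $p$ attains the supremum at $x=Ku$, and $p\in\partial f_M(Ku)$.

In the situation of Theorem~\ref{thm:moments}, it follows that $(x_k,v_k,p_k)$ satisfies \eqref{opt} for the problem with $(J,K)$ replaced by $(f_M,\mathrm{Id})$. It is thus the ADMM sequence of that problem. Replacing $f_M$, $G$ and $Y$ by $R^{-2}f_M(R\,\cdot)$, $R^{-2}G(R\,\cdot)$ and $Y/R$ divides all iterates by $R$ and yields a normalized problem. Theorem~\ref{thm:moments} now follows from Proposition~\ref{prop} and Lemma~\ref{lem:basic}\,i).

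For Theorem~\ref{thm:main}, let $M$ be a large integer and let $G_M$ equal $G$ on $\set{\norm v\le M}$ and $+\infty$ elsewhere. By Theorem~\ref{thm:moments}, the problem given by $(f_M,G_M,\mathrm{Id})$ has summable residuals for $Y$ outside a null set $\mathcal N_M$. Let $\mathcal N=\bigcup_M\mathcal N_M$, and let $Y\notin\mathcal N$ admit a saddle point. By Lemma~\ref{lem:basic}\,ii) there is an $M$ with $\norm{v_k},\norm{p_k}\le M$ for all $k$. Then $(x_k,v_k,p_k)$ satisfies \eqref{opt} for $(f_M,G_M,\mathrm{Id})$, and hence $\sum_kr_k<\infty$.

Assertion i) follows from $\norm{p_k-p_{k-1}}\le r_k$ and $\norm{v_{k+1}-v_k}\le2r_{k+1}+r_k$. The sequence $\delta_k$ is summable and nonincreasing, so $k\delta_k\to0$, which gives ii). Finally, \eqref{opt} shows that $p_k+x_k-x_{k-1}\in\partial G(v_k)$. The subgradient inequalities give
\begin{align*}
\inner{\hat p}{x_k+v_k-Y}&\le J(u_k)+G(v_k)-J(\hat u)-G(\hat v)\\
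&\le\inner{p_k}{x_k+v_k-Y}+\inner{x_k-x_{k-1}}{v_k-\hat v}.
\end{align*}
So the objective error is $O(r_k)$. Together with weak lower semicontinuity this proves iii).
\end{proof}

In Sections~\ref{app:value}--\ref{app:int} the problem is normalized. The letter $C$ denotes constants that may change from line to line and, unless stated otherwise, depend only on $N$.

\subsection{The Value Function}\label{app:value}
Define
\[
\Phi(v,y)=f(y-v)+G(v),\qquad h(y)=\min_{v\in H}\Phi(v,y).
\]
The minimum is attained because $\dom G$ is bounded. The function $\Phi$ is jointly convex, and $h$ is convex and $M$-Lipschitz. The distributional Laplacian of $h$ is therefore a nonnegative Radon measure $\mu$. Testing it against a cutoff function gives $\mu(B(y,t))\le Ct^{N-1}$. Put
\[
\mathcal M\mu(Y)=\sup_{t>0}\frac{\mu(B(Y,t))}{|B(Y,t)|},\qquad L(Y)=2+2^{N+1}\mathcal M\mu(Y).
\]
We use the Hardy--Littlewood inequality $|\set{\mathcal M\nu>a}|\le C\nu(H)/a$ for finite measures $\nu\ge0$; see \cite[Chap.~I]{Stein}. Part ii) of the next lemma is the argument of Coifman and Rochberg \cite{CR}.

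\begin{lem}\label{lem:L}
\begin{enumerate}[i)]
\item If $L(Y)<\infty$, then $h$ is differentiable at $Y$. For all $w\in H$ and $p\in\partial h(Y+w)$,
\[
h(Y+w)-h(Y)-\inner{\nabla h(Y)}w\le L(Y)\norm w^2,\qquad\norm{p-\nabla h(Y)}\le4L(Y)\norm w .
\]
\item Every ball $B$ satisfies $|B\cap\set{L>a}|\le Ca^{-1}|B|\inf_BL$ for all $a>0$. If $B$ has radius $1$, then $\inf_BL\le C$. In particular, $L$ is finite almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
i) Take $\hat p\in\partial h(Y)$ and put $\phi(w)=h(Y+w)-h(Y)-\inner{\hat p}w\ge0$. By the classical formula for spherical means, the average of $\phi$ over $\set{\norm w=t}$ equals
\[
\int_0^t\frac sN\,\frac{\mu(B(Y,s))}{|B(Y,s)|}\,ds\le\frac{t^2}2\,\mathcal M\mu(Y).
\]
(For smooth $h$ the formula is the divergence theorem. In general, mollify, integrate over $[t_0,t]$ and let $t_0\to0$.) The same bound holds for the average over $B(0,t)$. By convexity, $\phi(w)$ is at most the average of $\phi$ over $B(w,\norm w)$, which is at most $2^N$ times the average over $B(0,2\norm w)$. Thus $\phi(w)\le L(Y)\norm w^2$, and $\hat p=\nabla h(Y)$. For any $y$ with $\norm y=\norm w$ we get $\inner{p-\hat p}y\le\phi(w+y)-\phi(w)\le4L(Y)\norm w^2$, which is the second bound.

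ii) Let $B$ have radius $t$, let $2B$ be the concentric ball of radius $2t$, and let $Y,Y_1\in B$. If $s\ge t$, then $B(Y,s)\subset B(Y_1,3s)$. If $s<t$, then $B(Y,s)\subset2B\subset B(Y_1,3t)$. Hence
\[
\mathcal M\mu(Y)\le\max\big(3^N\mathcal M\mu(Y_1),\ \mathcal M(\mu|_{2B})(Y)\big),\qquad\mu(2B)\le3^N|B|\,\mathcal M\mu(Y_1).
\]
For $a>2\cdot3^NL(Y_1)$, the inequality $L(Y)>a$ therefore implies $\mathcal M(\mu|_{2B})(Y)>2^{-N-2}a$. The Hardy--Littlewood inequality gives $|B\cap\set{L>a}|\le Ca^{-1}|B|L(Y_1)$. For smaller $a$ this bound is trivial. Now take the infimum over $Y_1$. If $t=1$, the growth bound on $\mu$ gives $\mathcal M\mu\le\max(C,\mathcal M(\mu|_{2B}))$ on $B$ and $\mu(2B)\le C$. So the Hardy--Littlewood inequality provides a point of $B$ with $L\le C$.
\end{proof}

Integrating the bound in ii) over $a$ shows that for every ball $B$ and $0<\beta<1$,
\begin{equation}\label{A1}
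\int_BL^\beta\,dY\le C(N,\beta)\,|B|\inf_BL^\beta .
\end{equation}

\subsection{Dyadic Blocks}
Fix $Y$ with $L=L(Y)<\infty$ and put
\begin{gather*}
\hat p=\nabla h(Y),\qquad a_k=p_k-\hat p,\qquad\zeta_k=z_k+\hat p=v_k-a_{k-1},\\
\Psi(v,w)=\Phi(v,Y+w)-h(Y)-\inner{\hat p}w,\qquad\Gamma_k=\Psi(v_{k+1},d_k).
\end{gather*}
By convexity of $h$ and Lemma~\ref{lem:L}\,i),
\begin{equation}\label{quad}
0\le\min_v\Psi(v,w)\le L\norm w^2 .
\end{equation}
In particular $\Gamma_k\ge0$. Since $\norm{p_k},\norm{\hat p}\le M$ and $D+2M\le1$, we have for $j,k\ge1$ and $v\in\dom G$
\begin{equation}\label{diam}
\norm{a_k}\le1,\qquad\norm{z_j-z_k}\le1,\qquad\norm{\zeta_k-v}\le1 .
\end{equation}
Adding the subgradient inequalities for $p_k\in\partial f(x_k)$ and $p_k-d_k\in\partial G(v_{k+1})$ gives
\[
\Phi(v,Y+w)\ge\Phi(v_{k+1},Y+d_k)+\inner{p_k}{w-d_k}+\inner{d_k}{v_{k+1}-v},
\]
or equivalently
\begin{equation}\label{sub}
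\Psi(v,w)\ge\Gamma_k+\inner{a_k}w+\inner{d_k}{\zeta_{k+1}-v}\qquad(v,w\in H).
\end{equation}
For $i\ge0$ let $I_i=\set{2^i,\dots,2^{i+1}}$ and
\[
s_i=2^i\delta_{2^i},\quad\Delta_i=\max_{k\in I_i}\norm{z_k-z_{2^i}},\quad\rho_i=2^{i/2}\max_{k\in I_i}\norm{a_k},\quad\gamma_i=\Big(2^i\min_{k\in I_i}\Gamma_k\Big)^{1/2}.
\]
These measure the length of a block, its displacement, its multiplier error and its objective gap. They are Borel functions of $Y$, because the iterates depend continuously on $Y$. Since $\delta_k$ is nonincreasing, $\sum_k\delta_k\le\sum_is_i$.

\begin{lem}\label{lem:block}
For all $i\ge0$ and $k\ge1$,
\begin{gather}
s_{i+1}\le\tfrac12s_i+2\Delta_i+12\rho_i,\label{rec}\\
\delta_k\le CL/k,\qquad\norm{a_k}\le CL/\sqrt k,\qquad s_i+\rho_i+\gamma_i^2\le CL.\label{apriori}
\end{gather}
\end{lem}

\begin{proof}
Taking $(v,w)=(v_{j+1},d_j)$ in \eqref{sub} gives
\begin{equation}\label{pair}
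\Gamma_j-\Gamma_k\ge\inner{a_k}{d_j}-\inner{a_j}{d_k}+\inner{d_k}{z_{k+1}-z_{j+1}} .
\end{equation}
With $(j,k)$ replaced by $(k,k+1)$, this can be written as
\[
\delta_{k+1}^2\le\Gamma_k-\Gamma_{k+1}+\inner{a_k}{d_k}-\inner{a_{k+1}}{d_{k+1}}+\inner{a_k+a_{k+1}}{d_{k+1}-d_k}.
\]
Let $n=2^i$ and $A=\max_{k\in I_i}\norm{a_k}$, and sum over $n\le k<2n$. By Lemma~\ref{lem:basic}\,i) and the Cauchy--Schwarz inequality, the norms $\norm{d_{k+1}-d_k}$ add up to at most $\sqrt n\,\delta_n$. Therefore
\[
n\delta_{2n}^2\le\Gamma_n-\Gamma_{2n}+2A\delta_n+2A\sqrt n\,\delta_n .
\]
Next use \eqref{pair} with $(j,k)=(2n,n)$. Since $\inner{d_n}{d_{2n}-d_n}\le0$, it gives
\[
\Gamma_n-\Gamma_{2n}\le2A\delta_n+\inner{d_n}{z_{2n}-z_n+d_{2n}-d_n}\le(2A+\Delta_i)\delta_n .
\]
As $\rho_i=A\sqrt n$, we obtain $n\delta_{2n}^2\le\delta_n(\Delta_i+6\rho_i)$, that is, $s_{i+1}^2\le4s_i(\Delta_i+6\rho_i)$. The inequality of arithmetic and geometric means gives \eqref{rec}.

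Now take $w=a_k/(2L)$ in \eqref{sub} and let $v$ minimize $\Psi(\cdot,w)$. By \eqref{quad} and \eqref{diam},
\begin{equation}\label{gap}
\Gamma_k+\norm{a_k}^2/(4L)\le\delta_k .
\end{equation}
Hence $12\rho_i\le24\sqrt{Ls_i}\le s_i/4+576L$. Since $2\Delta_i\le2\le L$, \eqref{rec} yields $s_{i+1}\le\frac34s_i+577L$. With $s_0\le1$ we get $s_i\le CL$, and so $\delta_k\le CL/k$. The other bounds follow from \eqref{gap}.
\end{proof}

\subsection{The Coarse Trajectory}
The next lemma is a version with additive errors of the length bound for self-contracted sequences. Its proof follows the mean width method of \cite{MP,DDDL}, with Carath\'eodory's theorem used as in \cite[Lem.~3.1]{DDD}.

\begin{lem}\label{lem:sc}
Let $y_0,y_1,\ldots\in H$ lie in a set of diameter at most $1$. Let $\epsilon_i\ge0$ be such that $\norm{y_j-y_l}\le\norm{y_i-y_l}+\epsilon_i$ whenever $i\le j\le l$. Then
\[
\sum_i\norm{y_{i+1}-y_i}\le C\Big(1+\sum_i\epsilon_i\Big).
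\]
\end{lem}

\begin{proof}
Put $\sigma_i=\norm{y_{i+1}-y_i}$. It suffices to bound the sum over those $i$ with $\sigma_i>6(N+1)\epsilon_i$. Fix such an $i$ and let $b_j=y_j-y_i$ for $j>i$. From $\sigma_i\le\norm{y_{i+1}-y_j}+\norm{b_j}\le2\norm{b_j}+\epsilon_i$ we get $\norm{b_j}\ge\sigma_i/3>2(N+1)\epsilon_i$. For $i<j\le l$,
\[
2\inner{b_j}{b_l}\ge\norm{b_j}^2+\norm{b_l}^2-(\norm{b_l}+\epsilon_i)^2\ge-2\epsilon_i\norm{b_l}.
\]
So the unit vectors $b_j/\norm{b_j}$ have pairwise inner products at least $-c^2$, where $c=(2N+2)^{-1/2}$. Each point of their convex hull is a convex combination of at most $N+1$ of them. Its squared norm is thus at least $(N+1)^{-1}-c^2=c^2$. Let $\nu_0$ be the unit vector opposite to the point of least norm in the closed convex hull. Then $\inner{\nu_0}{b_j}\le-c\norm{b_j}$ for all $j>i$, and hence
\[
\inner\nu{y_j-y_i}\le-c\sigma_i/6\qquad\text{for all }j>i\text{ and }\nu\in B(\nu_0,c/2).
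\]
The numbers $W_n=\int_{B(0,2)}\sup_{j\ge n}\inner\nu{y_j-y_0}\,d\nu$ satisfy $|W_n|\le C$, and their integrands are nonincreasing in $n$. The last display shows that $W_i-W_{i+1}\ge|B(0,c/2)|\,c\sigma_i/6$. Summing over $i$ completes the proof.
\end{proof}

All error terms below are measured by
\[
e_i=\min\big(1,L^22^{-i/4}\big),\qquad\text{for which}\qquad\sum_ie_i\le C\log L .
\]

\begin{lem}\label{lem:coarse}
We have $\sum_i\Delta_i\le C\log L$ and $\sum_i\gamma_i\le C\sqrt L\log L$.
\end{lem}

\begin{proof}
Let $F=\Psi(\cdot,0)$. We first find a point near $\zeta_k$ at which $F$ is not much larger than $\Gamma_k$. Put $t=k^{-1/2}$ and $w=-(1-t)d_k/t$, let $v$ minimize $\Psi(\cdot,w)$, and set $\tilde v_k=(1-t)v_{k+1}+tv$. Since $(1-t)d_k+tw=0$, convexity and \eqref{quad} give $F(\tilde v_k)\le\Gamma_k+L\delta_k^2/t$. Also $\norm{\tilde v_k-v_{k+1}}\le t$. By \eqref{apriori},
\begin{equation}\label{repair}
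F(\tilde v_k)\le\Gamma_k+CL^3k^{-3/2},\qquad\norm{\tilde v_k-\zeta_{k+1}}+\norm{\tilde v_k-\zeta_k}\le CLk^{-1/2}.
\end{equation}

Fix $n\ge1$ and consider the proximal sequence $\xi_n=\zeta_n$, $\xi_{k+1}=\prox_F(\xi_k)$ for $k\ge n$. With $g_k=\xi_{k+1}-\xi_k$ we have
\begin{equation}\label{ppa}
F(v)\ge F(\xi_{k+1})+\inner{g_k}{\xi_{k+1}-v}\qquad(v\in H).
\end{equation}
The values $F(\xi_k)$ are nonincreasing. Taking $v=\xi_l$ with $l>k$ and using \eqref{elem} therefore shows that $\norm{\xi_{k+1}-\xi_l}\le\norm{\xi_k-\xi_l}$. The sequence $\xi_k$ has diameter at most $1$ by \eqref{diam}, so Lemma~\ref{lem:sc} gives $\sum_k\norm{g_k}\le C$.

Add \eqref{ppa} with $v=\tilde v_k$ to \eqref{sub} with $(v,w)=(\xi_{k+1},0)$. This gives
\[
\inner{d_k-g_k}{\zeta_{k+1}-\xi_{k+1}}\le F(\tilde v_k)-\Gamma_k+\inner{g_k}{\tilde v_k-\zeta_{k+1}}\le CL^3k^{-3/2}+CLk^{-1/2}\norm{g_k}.
\]
By \eqref{elem} and summation, $\norm{\zeta_k-\xi_k}^2\le CL^3n^{-1/2}$ for all $k\ge n$. Since $\xi_k$ is self-contracted, we conclude that
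\[
\norm{z_k-z_l}\le\norm{z_n-z_l}+CL^{3/2}n^{-1/4}\qquad(n\le k\le l).
\]
For $n\in I_i$ the last term may be replaced by $Ce_i$, because the left side is at most $1$. Let $k_i\in I_i$ attain the maximum that defines $\Delta_i$. Lemma~\ref{lem:sc}, applied to the sequence $z_1,z_{k_0},z_2,z_{k_1},z_4,z_{k_2},\dots$, proves the first assertion.

For the second, choose $k\in I_{i+1}$ with $2^{i+1}\Gamma_k=\gamma_{i+1}^2$. Sum \eqref{sub} at the fixed point $(v,w)=(\tilde v_k,0)$ over the indices $2^i,\dots,2^{i+1}-1$. With \eqref{elem} this gives
\[
\gamma_i^2\le2^iF(\tilde v_k)+\tfrac12\norm{\zeta_{2^i}-\tilde v_k}^2 .
\]
Inserting \eqref{repair} and taking square roots, we get
\[
\gamma_i\le2^{-1/2}\gamma_{i+1}+\Delta_i+\Delta_{i+1}+CL^{3/2}2^{-i/4}.
\]
Since $\gamma_i\le C\sqrt L$, the last term may be replaced by $C\sqrt L\,e_i$. Summing over $i\le n$ yields $(1-2^{-1/2})\sum_{i\le n}\gamma_i\le\gamma_{n+1}+C\sqrt L\log L\le C\sqrt L\log L$.
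\end{proof}

\subsection{Comparison with Neighboring Data}
In view of \eqref{rec} and Lemma~\ref{lem:coarse}, it remains to sum the $\rho_i$. Let $\alpha$ be as in Proposition~\ref{prop} and put $\theta=(1-\alpha)/9$. For a nonnegative sequence $b_i$ define $b_i^*=\sum_{j=0}^i2^{-\theta(i-j)}b_j$. Then
\begin{equation}\label{conv}
\sum_{i\le n}b_i^*\le(1-2^{-\theta})^{-1}\sum_{i\le n}b_i .
\end{equation}

\begin{lem}\label{lem:compare}
There is $\kappa=\kappa(N)>0$ with the following property. Let $L=L(Y)<\infty$ and $\rho_i>0$. Then there are $t\in(0,1]$ and a measurable set $E\subset B(Y,t)$ with $|E|\ge\kappa|B(Y,t)|$ such that every $Y'\in E$ satisfies $L'\le CL$ and, for all integers $m\ge0$,
\begin{equation}\label{compare}
\frac{\rho_i}L\le\frac{s_i}{48L}+C\Big(e_i+\frac{\gamma_i'}{\sqrt L}+2^{\theta m}\big(\Delta_i^*+\Delta_i^{\prime*}\big)+2^{-m/8}\big(\rho_i^*+\rho_i^{\prime*}\big)\Big).
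\end{equation}
\end{lem}

\begin{proof}
Choose $k\in I_i$ with $A:=\norm{a_k}=2^{-i/2}\rho_i$, and put $t=A/(4L)\le1$. The cap
\[
\set{Y+w:\ \norm w<t,\ \inner{a_k}w\ge At/2}
\]
has measure $2\kappa|B(Y,t)|$, where $\kappa>0$ depends only on $N$. By Lemma~\ref{lem:L}\,ii), for a suitable $C$ the bound $L'\le CL$ holds on at least half of the cap. Let $E$ be the part of the cap where it holds, and fix $Y'=Y+w\in E$. Then \eqref{apriori} also holds for the primed quantities, with the unprimed $L$ on the right. By Lemma~\ref{lem:L}\,i), $\norm{\hat p'-\hat p}\le4Lt=A$.

Choose $l\in I_i$ with $2^i\Gamma_l'=(\gamma_i')^2$. We evaluate \eqref{sub} at the point $(v_{l+1}',w+d_l')$. Its left side equals
\[
\Gamma_l'+\big(h(Y')-h(Y)-\inner{\hat p}w\big)+\inner{\hat p'-\hat p}{d_l'}\le\Gamma_l'+Lt^2+A\delta_l' .
\]
Its right side is at least $At/2-A\delta_l'-\delta_kQ$, where
\[
Q=\norm{\zeta_{k+1}-v_{l+1}'}=\norm{z_k-z_l'+d_k-d_l'+\hat p-\hat p'-a_l'}\le\norm{z_k-z_l'}+CL2^{-i/2}.
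\]
Since $At/2-Lt^2=A^2/(16L)$, we get $A^2/(16L)\le\Gamma_l'+2A\delta_l'+\delta_kQ$. Multiplying by $16L\,2^i$ and using \eqref{apriori} gives
\[
\rho_i^2\le16L(\gamma_i')^2+CL^32^{-i/2}+16Ls_iQ .
\]
Take square roots, use $4\sqrt{Ls_iQ}\le s_i/48+192LQ$, and divide by $L$. This yields
\begin{equation}\label{halfway}
\frac{\rho_i}L\le\frac{s_i}{48L}+\frac{4\gamma_i'}{\sqrt L}+192\norm{z_k-z_l'}+CL2^{-i/4}.
\end{equation}
The last term may be replaced by $Ce_i$, because $\rho_i/L\le C$.

To bound $\norm{z_k-z_l'}$ we go back $m$ blocks along both trajectories. Put $i_0=\max(i-m,0)$ and $n=2^{i_0}$. Then
\[
\norm{z_k-z_l'}\le\norm{z_n-z_n'}+\sum_{j=i_0}^i(\Delta_j+\Delta_j')\le\norm{z_n-z_n'}+2^{\theta m}\big(\Delta_i^*+\Delta_i^{\prime*}\big).
\]
If $m\ge i$, then $n=1$ and $\norm{z_n-z_n'}\le t\le C2^{-i/2}\le Ce_i$. If $m<i$, we use Lemma~\ref{lem:basic}\,iii) together with $\norm{p_j-p_j'}\le A+\norm{a_j}+\|a_j'\|$ and $t\le A/8$:
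\begin{align*}
\norm{z_n-z_n'}^2&\le A\Big(nA+\sum_{j<i-m}2^{j/2}(\rho_j+\rho_j')\Big)\\
&=\rho_i\Big(2^{-m}\rho_i+\sum_{j<i-m}2^{-(i-j)/2}(\rho_j+\rho_j')\Big)\le2^{-m/4}\big(\rho_i^*+\rho_i^{\prime*}\big)^2 .
\end{align*}
The last step uses $2^{-(i-j)/2}\le2^{-m/4}2^{-\theta(i-j)}$ for $i-j>m$, which holds because $\theta\le1/4$. Inserting these bounds into \eqref{halfway} proves \eqref{compare}.
\end{proof}

\subsection{Integration over the Data}\label{app:int}
In this subsection constants may also depend on $\alpha$. Define the weight
\[
\omega(Y)=\exp(-\norm{Y-Y_0})\,L(Y)^{1-\theta}.
\]
By \eqref{A1} and Lemma~\ref{lem:L}\,ii),
\begin{equation}\label{weight}
\int_H\omega\log L\,dY\le C,\qquad\int_B\omega\,dY\le C|B|\inf_B\omega\quad\text{for balls $B$ of radius at most }5.
\end{equation}
For the first bound, use $\log L\le CL^{\theta/2}$ and cover $H$ by a lattice of unit balls.

\begin{lem}\label{lem:cover}
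Let $\varphi,\psi\ge0$ be measurable. Suppose that almost every $Y$ with $\varphi(Y)>0$ is the center of a ball $B$ of radius at most $1$ such that $|B\cap\set{\psi\ge\varphi(Y)}|\ge\kappa|B|$. Then $\int\varphi\,\omega\,dY\le C\int\psi\,\omega\,dY$.
\end{lem}

\begin{proof}
Fix $a>0$ and consider the balls attached to the points of $\set{\varphi>a}$. By Vitali's covering lemma, there are countably many disjoint ones $B_j$ whose fivefold enlargements cover this set up to a null set. By \eqref{weight},
\[
\int_{5B_j}\omega\,dY\le C|B_j|\inf_{B_j}\omega\le C\kappa^{-1}\int_{B_j\cap\set{\psi>a}}\omega\,dY .
\]
Sum over $j$ and integrate over $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\eta\in(0,1)$ be a number to be chosen; the constants $C$ do not depend on it. In \eqref{compare} take $m=\lceil8\log_2(L/\eta)\rceil$. Then $2^{-m/8}\le\eta/L$ and $2^{\theta m}\le2L^{8\theta}/\eta$. Divide \eqref{compare} by $L^{8\theta}$, put $b=1+8\theta$, and use $1/L\le C/L'$ in the primed terms. For all $Y'\in E$ we obtain
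\[
L^{-b}\Big(\rho_i-\frac{s_i}{48}\Big)\le\psi_i(Y)+\psi_i(Y'),\qquad\text{where}\quad\psi_i=C\Big(e_i+\frac{\gamma_i}{\sqrt L}+\frac{\Delta_i^*}\eta+\eta L^{-b}\rho_i^*\Big).
\]
Here $\psi_i$ is a function of the data, defined wherever $L$ is finite. Apply Lemma~\ref{lem:cover} with $\psi=\psi_i$ and with $\varphi$ the positive part of $L^{-b}(\rho_i-s_i/48)-\psi_i$. It gives
\begin{equation}\label{integrated}
\int L^{-b}\rho_i\,\omega\,dY\le\frac1{48}\int L^{-b}s_i\,\omega\,dY+C\int\psi_i\,\omega\,dY .
\end{equation}
Set
\[
P_n=\sum_{i\le n}\int L^{-b}\rho_i\,\omega\,dY,\qquad S_n=\sum_{i\le n}\int L^{-b}s_i\,\omega\,dY .
\]
Both are finite by \eqref{apriori} and \eqref{weight}. Summing \eqref{rec} gives $\sum_{i\le n}s_i\le2+4\sum_i\Delta_i+24\sum_{i\le n}\rho_i$. By Lemma~\ref{lem:coarse} and \eqref{weight}, it follows that $S_n\le C+24P_n$. Now sum \eqref{integrated} over $i\le n$ and use \eqref{conv}, Lemma~\ref{lem:coarse} and \eqref{weight}:
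\[
P_n\le\frac{S_n}{48}+\frac C\eta+C\eta P_n\le\frac C\eta+\Big(\frac12+C\eta\Big)P_n .
\]
Choose $\eta$ with $C\eta\le1/4$. Then $P_n$ and $S_n$ are bounded by a constant that depends only on $N$ and $\alpha$.

Let $\ell=\sum_k\delta_k\le\sum_is_i$ and $B=B(Y_0,1)$. Since $b-(1-\theta)=9\theta=1-\alpha$, monotone convergence gives $\int_B\ell\,L^{\alpha-1}dY\le C$. By H\"older's inequality, \eqref{A1} and Lemma~\ref{lem:L}\,ii),
\[
\int_B\ell^\alpha\,dY\le\Big(\int_B\ell\,L^{\alpha-1}\,dY\Big)^\alpha\Big(\int_BL^\alpha\,dY\Big)^{1-\alpha}\le C.\qedhere
\]
\end{proof}

\subsection{The Examples}
The planar examples use a local version of the spiral that Douglas--Rachford splitting produces for two lines \cite{BBNPW,DY1,CSYZZ}. Let $U=H=\R^2$, $K=\mathrm{Id}$, $\lambda=1$ and $\mathcal C=[-1,1]^2$. Put $\hat p=(0,\frac14)$, and for $0<\vartheta\le1$ let $V_\vartheta$ be the line spanned by $(\cos\vartheta,\sin\vartheta)$.

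\begin{lem}\label{lem:spiral}
Let $0<\eta\le\frac14$. Let $Y=(y_1,1+y_2)$ with $|y_1|\le\frac14$ and $0\le y_2\le\frac14\tan\vartheta$, and put $\hat u=(y_2\cot\vartheta,y_2)\in V_\vartheta$. Suppose that $J:\R^2\to\R$ is convex and equals $\inner{\hat p}\cdot+\eta\dist(\cdot,V_\vartheta)$ on $B(\hat u,\eta)$. Then $\delta_k\ge\eta\sin\vartheta\cos^k\vartheta$ for all $k\ge1$.
\end{lem}

\begin{proof}
Put $w_k=u_k+p_k-\hat u-\hat p$ for $k\ge1$. Then $\delta_k=\norm{w_{k+1}-w_k}$ and $w_{k+1}=\mathcal Tw_k$, where $\mathcal Tw=Y+p-v-\hat u-\hat p$ with
\[
u=\prox_J(\hat u+\hat p+w),\qquad p=\hat u+\hat p+w-u,\qquad v=\prox_G(Y+p-u).
\]
These points solve \eqref{system} with $d=w-\mathcal Tw$. So \eqref{mono} says that $\mathcal T$ is firmly nonexpansive.

Let $P$ and $P_1$ be the orthogonal projections onto $V_\vartheta$ and onto the first axis. For $\norm w<\eta$, the optimality conditions give $u=\hat u+Pw$, $p=\hat p+w-Pw$ and $v=Y-\hat u+P_1(w-2Pw)$. The last identity holds because the second coordinate of $Y+p-u$ exceeds $1$ and the first lies in $(-1,1)$. Hence $\mathcal T$ coincides on $B(0,\eta)$ with
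\[
\mathcal T_0=P_1P+(\mathrm{Id}-P_1)(\mathrm{Id}-P)=\cos\vartheta\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix},
\]
and $\norm{w-\mathcal T_0w}=\sin\vartheta\norm w$. A firmly nonexpansive map of $\R^2$ has a convex set of fixed points, and if this set is nonempty then every orbit converges to one of its points \cite[Chaps.~4 and~5]{BC}. Since $0$ is an isolated fixed point, $w_k\to0$. From $v_1=(y_1,1)$ we get $w_1=(-y_2\cot\vartheta,-\frac14)$, so $\norm{w_1}\ge\eta$. Let $n\ge2$ be the first index with $\norm{w_n}<\eta$.

We claim that $\norm{w_n}\ge\eta\cos\vartheta$. Otherwise $w_n=\mathcal T_0w$ for some $w\in B(0,\eta)$. For any $y\in\R^2$ and small $t>0$, monotonicity of $\mathcal T$ at the points $w_{n-1}$ and $w-ty$ gives $\inner{w_{n-1}-w+ty}{\mathcal T_0y}\ge0$. Let $t\to0$. Since $\mathcal T_0$ is invertible, it follows that $w_{n-1}=w$, which contradicts the choice of $n$. Therefore
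\[
\delta_k\ge\delta_{n+k-1}=\sin\vartheta\cos^{k-1}\vartheta\,\norm{w_n}\ge\eta\sin\vartheta\cos^k\vartheta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
i) Put $c_0=t_0=0$, $t_k=c_1+\dots+c_k$, $t_\infty=\lim t_k$ and $q=1+2t_\infty$. Let $J$ be continuous with slope $-c_1$ on $(-\infty,t_1)$, slope $-c_k$ on $(t_{k-1},t_k)$ and slope $1$ on $(t_\infty,\infty)$. It is convex, Lipschitz and coercive, so \eqref{fmm} holds. For $|Y|\le1$ the numbers
\[
u_k=t_k,\qquad p_k=-c_k,\qquad v_k=Y-c_{k-1}-t_{k-1}\in[-q,q]
\]
satisfy \eqref{opt}.

ii) Let $\mathcal F$ be the set of convex, $\frac14$-Lipschitz functions $g\ge0$ on $\R^2$ with $g(0)=0$. It is compact and metrizable under locally uniform convergence. For $g\in\mathcal F$ take $J=\inner{\hat p}\cdot+g$ and $Y=(0,1)$. This $J$ is $\frac12$-Lipschitz and $\norm u_\infty\ge\norm u/\sqrt2$, so \eqref{fmm} holds. The point $\prox_J(y)$ depends continuously on $(g,y)$, since it is a unique minimizer and lies within distance $\frac12$ of $y$. Hence each $r_k$ is continuous in $g$, and the sets
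\[
\mathcal O_n=\big\{g\in\mathcal F:\ r_k>c_k/\sqrt k\text{ for some }k\ge n\big\}
\]
are open.

They are also dense. Given $g\in\mathcal F$ and $0<\eta\le\frac14$, choose $k\ge\max(n,2)$ with $c_k<\eta/8$. Put $\vartheta=k^{-1/2}$ and
\[
\tilde g=\max\big(g-\eta,\ \eta\dist(\cdot,V_\vartheta)\big)\in\mathcal F .
\]
Then $|\tilde g(u)-g(u)|\le\eta\max(1,\norm u)$, and $\tilde g=\eta\dist(\cdot,V_\vartheta)$ on $B(0,\eta)$. We have $\sin\vartheta\ge\vartheta/2$ and $\cos^k\vartheta\ge1-k\vartheta^2/2=\frac12$. So Lemmas~\ref{lem:basic}\,i) and~\ref{lem:spiral} give $r_k\ge\delta_k/2\ge\eta/(8\sqrt k)$ for $\tilde g$, that is, $\tilde g\in\mathcal O_n$. By Baire's theorem $\bigcap_n\mathcal O_n$ is nonempty, which is the first claim. For the second, take $c_k=1/\log(k+1)$. Lemma~\ref{lem:basic}\,i) gives $r_j\ge r_k/2$ for $2\le j\le k$, so $\sum_jr_j^s\ge\sup_k(k-1)(r_k/2)^s=\infty$ for $s<2$.

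iii) Take $J=\inner{\hat p}\cdot+\frac14\dist(\cdot,V_\vartheta)$. The hypotheses of Theorem~\ref{thm:moments} hold with $D=2\sqrt2$ and $M=\frac12$, independently of $\vartheta$. The data in Lemma~\ref{lem:spiral} fill a rectangle of area $\frac18\tan\vartheta$ inside $B((0,1),R)$. On this rectangle
\[
\sum_{k\ge2}r_k\ge\frac12\sum_{k\ge1}\delta_k\ge\frac{\sin\vartheta\cos\vartheta}{8(1-\cos\vartheta)} .
\]
The integral in Theorem~\ref{thm:moments} is therefore at least a constant multiple of $\vartheta^{1-\alpha}$, which is unbounded as $\vartheta\to0$ if $\alpha>1$.
\end{proof}

\end{document}
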